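\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\hfill$\Box$\par\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ou}{\overline{u}}
\newcommand{\oD}{\overline{D}}

\title{A Short Proof of Convergence of an Algorithm for Variational Problems with Convexity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekeland and Moreno-Bromberg approximate minimizers over a set of convex functions by envelopes of finitely many affine functions. We give a direct proof of their theorem that these envelopes form a minimizing sequence. It consists of an average over translates of the grid and an inequality for second differences. No subsequences are extracted and no regularity theory of convex functions is needed. The proof also shows that, for a Lipschitz density, the error in the value is at most of the order of the mesh size. This order cannot be improved.
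\end{abstract}

\section{Introduction}

Minimization over convex functions goes back to Newton's search for the body of least resistance. Much of its present interest comes from non-linear pricing. In the models of Mussa and Rosen \cite{MR} and of Rochet and Chon\'e \cite{RC}, the utility that an agent draws from a catalogue of products is a convex function of his type, and the seller optimizes over all such functions. When types are multidimensional the optimum is seldom explicit, so it has to be computed.

The constraint is delicate to discretize. Chon\'e and Le Meur \cite{CL} showed that convex piecewise linear finite elements may fail to converge. Carlier, Lachand-Robert and Maury \cite{CLM} work instead with interpolates of convex functions, and M\'erigot and Oudet \cite{MO} relax the constraint. Ekeland and Moreno-Bromberg \cite{EM,EM2} attach a value and a slope to each point of a grid, optimize over both, and return the upper envelope of the resulting affine functions. Carlier and Dupuis \cite{CD} use a discretization of this kind for generalized convexity. In Economics, Madar\'asz and Prat \cite{MP} and Hart and Nisan \cite{HN} bound the loss caused by approximating the distribution of types. They first discount the computed prices, whereas the envelope studied here leaves them as they are.

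The main result of \cite{EM}, Theorem 3.9, states that the envelopes form a minimizing sequence. (All our comparisons refer to that version of the paper.) Its proof goes through the theorems of Arzel\`a--Ascoli, Alexandrov and Egoroff, a mollification, and the almost everywhere convergence of gradients. One can shorten it along the usual lines of $\Gamma$-convergence. Even then one has to extract a limit function, know that it is differentiable almost everywhere, prove that the discrete slopes converge to its gradient, and pass to the limit under the integral sign.

In this paper we replace these steps by two observations, both made on a fixed grid. First, the discrete constraints involve only differences of grid points. An admissible function may therefore be sampled on any translate of the grid, and averaging over the translates turns the discrete sum into an integral. Second, the distance between the gradient of the envelope and the slope stored at the nearest grid point is bounded by second differences of the envelope. When these are integrated, everything cancels except for a thin layer at the boundary.

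The normalization of the minimum to zero, and the plan of comparing the two problems in both directions, are taken from \cite{EM}. Averaging over translates of a grid is a standard device in numerical integration (see Cranley and Patterson \cite{CP}), and Mirebeau \cite{Mi} averages over grid positions in order to count convexity constraints. The closest result to our second observation is due to Carlier, Delalande and M\'erigot \cite[Theorem 2.1 and Corollary 2.2]{CDM}. They control the local oscillation of the gradient of a convex function by its Laplacian, through a local $L^1$ estimate and the Poincar\'e--Wirtinger inequality, and then integrate by parts. Lemma \ref{slopes} is a finite difference form of that idea, which we prove by comparing two affine functions.

Section \ref{setting} fixes the notation. Section \ref{algorithm} recalls the algorithm and proves that it converges. Section \ref{example} works out an example in which the order of our estimate is attained. Our conclusions follow, and the appendix contains the one lemma that we need.

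\section{Setting}\label{setting}

We write $|x|$ for the Euclidean norm of a vector and $\|A\|$ for the volume of a set. The data are the following:
\begin{itemize}
\item $\Theta=[a,b]^n$, and $Q\subset\re^n$ is non-empty, convex and compact. We set $M:=\max_{p\in Q}|p|$ and $K:=M\operatorname{diam}\Theta$.
\item $L(\theta,z,p)=z-\theta\cdot p+C(p)$, with $C$ strictly convex and $C^1$.
\item $f\ge0$ is Riemann integrable on $\Theta$, and $\int_\Theta f>0$.
\item $\cC$ is the set of convex functions $u\ge0$ on $\Theta$ with $\nabla u\in Q$ a.e.
\item $I[u]:=\int_\Theta L(\theta,u(\theta),\nabla u(\theta))f(\theta)\,d\theta$.
\end{itemize}
The quantity to be approximated is
\[
\cP:=\inf_{u\in\cC}I[u].
\]
The functional of \cite[Section 2]{EM} is the case $f\equiv1$. We keep $f$ because the algorithm and the examples of that paper allow for a density of types.

\begin{prop}\label{bound}
The value $\cP$ is unchanged if we only admit those $u\in\cC$ that satisfy $u\le K$ a.e.
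\end{prop}
\begin{Proof}
Subtracting $\inf u$ from $u\in\cC$ keeps it in $\cC$ and does not increase $I$. Wherever $\nabla u(\theta)\in Q$, we have $u(\theta)-u(\theta')\le\nabla u(\theta)\cdot(\theta-\theta')\le K$ for all $\theta'\in\Theta$. Hence $u-\inf u\le K$ a.e.
\end{Proof}

On $B:=\Theta\times[-K,2K]\times Q$ the function $L$ is bounded and Lipschitz. Since $f$ is bounded, there is a constant $\Lambda$ such that, for any two points of $B$,
\begin{multline}\label{lip}
|L(\theta,z,p)f(\theta)-L(\theta',z',p')f(\theta')|\\
\le\Lambda\bigl(|\theta-\theta'|+|f(\theta)-f(\theta')|+|z-z'|+|p-p'|\bigr).
\end{multline}

\section{Description of the Algorithm}\label{algorithm}

Given an integer $k\ge1$, the method of \cite{EM} consists of three steps.
\begin{enumerate}
\item Divide $\Theta$ into $k^n$ cubes $\sigma_i$ of side $h:=(b-a)/k$. Let $\theta_i$ be the center of $\sigma_i$ and put $f_i:=f(\theta_i)$.
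\item Minimize
\[
J_k(v,D):=h^n\sum_i L(\theta_i,v_i,D_i)f_i
\]
over the \textsc{admissible} pairs $(v,D)$, namely those such that for all $i$ and $j$
\begin{enumerate}
\item $v_i\ge0$,
\item $D_i\in Q$,
\item $v_i+D_i\cdot(\theta_j-\theta_i)\le v_j$.
\end{enumerate}
Call the optimal value $\cP_k$, and let $(\ov^k,\oD^k)$ be any solution.
\item Return the envelope $\ov_k:=\max_i p_i$, where $p_i(\theta):=\ov^k_i+\oD^k_i\cdot(\theta-\theta_i)$.
\end{enumerate}

\begin{rem}\label{envelope}
The envelope is defined, convex and $M$-Lipschitz on all of $\re^n$. Near any point outside a finite union of hyperplanes it coincides with one of the $p_j$, so $\nabla\ov_k\in Q$ a.e. Condition (c) says that $\ov_k(\theta_i)=p_i(\theta_i)=\ov^k_i$ for every $i$.
\end{rem}

Each point of $\sigma_i$ lies within distance $\delta:=\sqrt n\,h/2$ of $\theta_i$. We also define
\[
\epsilon_k:=\sum_i\int_{\sigma_i}\bigl(|\theta-\theta_i|+|f(\theta)-f_i|\bigr)\,d\theta .
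\]
Riemann integrability gives $\epsilon_k\to0$, and $\epsilon_k=O(1/k)$ if $f$ is Lipschitz. In particular the $f_i$ do not all vanish when $k$ is large. We only consider values of $k$ for which they do not.

\subsection{Convergence of the Algorithm}

\begin{prop}\label{exist}
The discrete problem has a solution, and every solution satisfies $-M\delta\le\ov_k\le2K$ on $\Theta$.
\end{prop}
\begin{Proof}
Subtracting a positive $\min_j v_j$ from every $v_i$ preserves admissibility and strictly lowers $J_k$. Thus only pairs with $\min_j v_j=0$ matter, and for these (b) and (c) give $v_i\le K$. They form a compact set, which contains the samples of a suitable affine function, so the minimum is attained. Finally, $p_i\le2K$ on $\Theta$, and $\ov_k\ge p_i\ge-M\delta$ on $\sigma_i$.
\end{Proof}

Since $M\delta=K/(2k)\le K$, inequality (\ref{lip}) applies to the envelopes. We now compare $\cP_k$ first with $\cP$ and then with $I[\ov_k]$.

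\begin{prop}\label{sample}
$\cP_k\le\cP+\Lambda\epsilon_k$.
\end{prop}
\begin{Proof}
Take $u\in\cC$ with $u\le K$ a.e. For almost every $s\in[-h/2,h/2]^n$ the pair
\[
v_i:=u(\theta_i+s),\qquad D_i:=\nabla u(\theta_i+s)
\]
is defined and satisfies (a) and (b). It satisfies (c) because $u$ lies above its tangent planes and $(\theta_j+s)-(\theta_i+s)=\theta_j-\theta_i$. Hence $\cP_k\le J_k(v,D)$. Averaging over $s$ and using (\ref{lip}), we obtain
\[
\cP_k\le\sum_i\int_{\sigma_i}L(\theta_i,u(\theta),\nabla u(\theta))f_i\,d\theta\le I[u]+\Lambda\epsilon_k .
\]
By Proposition \ref{bound}, it remains to take the infimum over $u$.
\end{Proof}

\begin{prop}\label{quad}
$|I[\ov_k]-\cP_k|\le\Lambda\bigl((1+M)\epsilon_k+4n^{5/2}M\|\Theta\|/k\bigr)$.
\end{prop}
\begin{Proof}
We have $\cP_k=\sum_i\int_{\sigma_i}L(\theta_i,\ov^k_i,\oD^k_i)f_i\,d\theta$, and $|\ov_k(\theta)-\ov^k_i|\le M|\theta-\theta_i|$ by Remark \ref{envelope}. Therefore (\ref{lip}) yields
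\[
|I[\ov_k]-\cP_k|\le\Lambda(1+M)\epsilon_k+\Lambda\sum_i\int_{\sigma_i}|\nabla\ov_k(\theta)-\oD^k_i|\,d\theta .
\]
The last sum is at most $4n^{5/2}M\|\Theta\|/k$, by Lemma \ref{slopes} below.
\end{Proof}

Together these give \cite[Theorem 3.9]{EM}, with an error estimate.

\begin{thm}\label{main}
The envelopes satisfy $\lim_{k\to\infty}I[\ov_k]=\cP$. More precisely, $\ov_k+K/(2k)$ belongs to $\cC$, and
\[
-\frac{K}{2k}\int_\Theta f\;\le\;I[\ov_k]-\cP\;\le\;\Lambda\Bigl((2+M)\epsilon_k+\frac{4n^{5/2}M\|\Theta\|}{k}\Bigr).
\]
In particular, $I[\ov_k]=\cP+O(1/k)$ if $f$ is Lipschitz.
\end{thm}
\begin{Proof}
The upper bound is the sum of Propositions \ref{sample} and \ref{quad}. By Remark \ref{envelope} and Proposition \ref{exist} we have $\ov_k+K/(2k)\in\cC$, so
\[
\cP\le I\Bigl[\ov_k+\frac K{2k}\Bigr]=I[\ov_k]+\frac K{2k}\int_\Theta f .
\]
\end{Proof}

The rest of this section records two complements, on which the theorem does not depend.

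\begin{rem}\label{general}
The proof extends to the more general integrands mentioned in \cite[Remark 2.3]{EM}. Let $L$ be any continuous function on $\Theta\times\re\times Q$. Assume that $I$ has a uniformly bounded minimizing sequence in $\cC$, and that the discrete solutions exist and are bounded uniformly in $k$. Enlarge $B$ accordingly. By uniform continuity, for each $\eta>0$ inequality (\ref{lip}) holds with $\eta$ added to its right-hand side and with $\Lambda$ depending on $\eta$. Propositions \ref{sample} and \ref{quad} each acquire a term $\eta\|\Theta\|$. As $\eta$ is arbitrary, $\limsup I[\ov_k]\le\cP$. Moreover $\cP\le I[\ov_k+K/(2k)]=I[\ov_k]+o(1)$, so again $I[\ov_k]\to\cP$.
\end{rem}

We have not yet used the convexity of $C$ or of $Q$. Its role is to turn convergence of the values into convergence of the functions.

\begin{cor}
In the setting of Section \ref{setting}, suppose that $f>0$ a.e. and that $\ou$ minimizes $I$ over $\cC$. Then $\nabla\ov_k\to\nabla\ou$ in $L^q(\Theta)$ for all $1\le q<\infty$, and $\ov_k\to\ou$ uniformly on the interior of $\Theta$.
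\end{cor}
\begin{Proof}
Let $w_k:=\ov_k+K/(2k)$ and $\gamma(p,p'):=C(p)+C(p')-2C(\frac{p+p'}2)$. Since $\cC$ is convex,
\[
\int_\Theta\gamma(\nabla\ov_k,\nabla\ou)f\,d\theta=I[w_k]+I[\ou]-2I\Bigl[\frac{w_k+\ou}2\Bigr]\le I[w_k]-\cP\to0 .
\]
We have $\gamma\ge0$, and for each $t>0$ it is bounded away from zero on the pairs in $Q\times Q$ with $|p-p'|\ge t$. So the gradients converge in measure and, being bounded, in every $L^q$. By Morrey's inequality, the oscillation of a Lipschitz function on an open cube is at most a constant times the $L^{n+1}$ norm of its gradient. Thus the oscillation of $\ov_k-\ou$ tends to zero. So does $\int_\Theta(\ov_k-\ou)f$, because $I[\ov_k]\to I[\ou]$ and the gradient terms converge.
\end{Proof}

\section{An Example}\label{example}

Consider the Mussa--Rosen problem with $\Theta=[2,3]$, $Q=[0,3]$, $C(p)=p^2/2$ and $f\equiv1$, so that $h=1/k$. Integrating by parts and completing the square gives
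\begin{equation}\label{square}
I[u]=u(2^+)+\frac12\int_2^3\bigl(u'(\theta)-(2\theta-3)\bigr)^2d\theta-\frac{13}6 .
\end{equation}
Hence $\cP=-13/6$, and the minimizer is $(\theta-1)(\theta-2)$.

Number the grid points from left to right. Conditions (a) and (c) imply $v_i\ge h\sum_{j<i}D_j$, and therefore
\[
J_k(v,D)\ge h\sum_{j=1}^k\Bigl(\tfrac12D_j^2-\bigl(\theta_j-(k-j)h\bigr)D_j\Bigr).
\]
The right-hand side is smallest for $D_j=\theta_j-(k-j)h=2\theta_j-3+h/2$. These slopes increase and lie in $Q$. With $v_i=h\sum_{j<i}D_j$ they form an admissible pair that attains the bound, so this pair is the discrete solution.

Its envelope has slope $D_1$ on $[2,\theta_1]$ and slope $D_j$ on $[\theta_j,\theta_j+h]\cap\Theta$. It follows that $\ov_k(2)=-h/2-3h^2/4$ and $|\ov_k'(\theta)-(2\theta-3)|\le3h/2$ a.e. By (\ref{square}),
\[
-\frac h2-\frac{3h^2}4\le I[\ov_k]-\cP\le-\frac h2+\frac{3h^2}8 .
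\]
The order $1/k$ in Theorem \ref{main} is thus attained.

\begin{rem}
Here $\ov_k\notin\cC$ and $I[\ov_k]<\cP$ for every $k$. The inequality $I[\ov_k]\ge\cP$, stated as (4) in \cite{EM}, can therefore fail, since (a) imposes non-negativity only at the grid points. This is why the constant $K/(2k)$ appears in Theorem \ref{main}.
\end{rem}

\section{Conclusions}

The convergence of the algorithm of Ekeland and Moreno-Bromberg follows from two facts: a convex function lies above its supporting planes, and Lebesgue measure is invariant under translations. The argument does not require the continuous problem to have a minimizer, let alone a unique or a regular one. Since it is carried out on a fixed grid, it also yields an explicit error bound.

\appendix
\section{A technical result}

We keep the notation of Section \ref{algorithm}. Only the admissibility of $(\ov^k,\oD^k)$ is used.

\begin{lemma}\label{slopes}
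\[
\sum_i\int_{\sigma_i}|\nabla\ov_k(\theta)-\oD^k_i|\,d\theta\le\frac{4n^{5/2}M\|\Theta\|}{k}.
\]
\end{lemma}
\begin{Proof}
For $y\in\re^n$ let $\Delta_y(\theta):=\ov_k(\theta+y)-2\ov_k(\theta)+\ov_k(\theta-y)$. This is even in $y$, and it is non-negative by convexity.

Fix a point $\theta\in\sigma_i$ near which $\ov_k$ coincides with some $p_j$. The affine function $p_i-p_j$ has gradient $d:=\oD^k_i-\nabla\ov_k(\theta)$, and by (c) it is non-negative at $\theta_i$. Hence
\begin{align*}
\Delta_y(\theta)&\ge p_i(\theta+y)-2p_j(\theta)+p_j(\theta-y)=(p_i-p_j)(\theta+y)\\
&\ge d\cdot(y+\theta-\theta_i)\ge d\cdot y-\delta|d| .
\end{align*}
Some coordinate of $d$ has modulus at least $|d|/\sqrt n$. So, with $e_1,\dots,e_n$ the standard basis, one of the vectors $y=\pm nhe_m$ satisfies $d\cdot y\ge\sqrt n\,h|d|=2\delta|d|$. Consequently
\begin{equation}\label{point}
\delta\,|\nabla\ov_k(\theta)-\oD^k_i|\le\sum_{m=1}^n\Delta_{nhe_m}(\theta)\qquad\text{for a.e. }\theta\in\sigma_i .
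\end{equation}

Now let $y=nhe_m$ and $g(\theta):=\ov_k(\theta+y)-\ov_k(\theta)$, so that $|g|\le Mnh$ and $\Delta_y(\theta)=g(\theta)-g(\theta-y)$. The symmetric difference of $\Theta$ and $\Theta-y$ has volume at most $2n\|\Theta\|/k$, whence
\[
\int_\Theta\Delta_y=\int_\Theta g-\int_{\Theta-y}g\le\frac{2n^2hM\|\Theta\|}{k}.
\]
To conclude, integrate (\ref{point}) over $\sigma_i$, sum over $i$, and divide by $\delta=\sqrt n\,h/2$.
\end{Proof}

\end{document}
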